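\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\title{\bfseries A Single Rank-One Measurement Raises the Phase Retrieval\\
Threshold in $\C^{2^k+2}$ by Exactly One}
\author{Claude}
\date{Autonomous unpublished manuscript}

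\begin{document}
\maketitle

\begin{abstract}
Huang and Kim proved that ten rank-one measurements cannot perform phase retrieval in $\C^4$. We obtain the sharp form of this theorem, for measurements of arbitrary ranks and in every dimension $M=2^k+2$. Hermitian matrices of ranks $r_1,\ldots,r_N$ with the phase retrieval property exist if and only if $N\ge 4M-5$, or $N=4M-6$ and no $r_j$ equals one. Whenever they exist, they can be chosen to form a POVM. The least number of outcomes of a POVM that distinguishes all pure states in these dimensions is therefore $4M-6$. In $\C^4$ it is ten, which settles a case left open by Heinosaari, Mazzarella and Wolf. The classification follows from a $K$-theoretic obstruction that needs only one rank-one matrix in the span of the measurements, and from a construction of $4M-4-\alpha$ positive semidefinite measurements of rank two in every even dimension $M\ge4$, where $\alpha$ is the binary digit sum of $M-1$.

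\vspace{1em}
\noindent\textbf{Keywords:} phase retrieval; pure state tomography; POVM; prescribed ranks; $K$-theory.
\end{abstract}

\section{Introduction}

\subsection{The phase retrieval problem}
Let $\bm A_1,\ldots,\bm A_N$ be Hermitian $M\times M$ matrices. We wish to recover $\bm x\in\C^M$ from the real numbers $\bm x^*\bm A_j\bm x$. The rank-one choice $\bm A_j=\bm a_j\bm a_j^*$ gives the usual intensities $|\bm a_j^*\bm x|^2$. The data do not change when $\bm x$ is multiplied by an element of the unit circle $\T$, so recovery is meant up to such a factor.

\begin{definition}
The family $\bm A_1,\ldots,\bm A_N$ has the \emph{phase retrieval property}, or is \emph{phase retrievable}, if
\[
\bm x^*\bm A_j\bm x=\bm y^*\bm A_j\bm y\ \text{ for all }j
\quad\Longrightarrow\quad \bm y\in\T\bm x .
\]
\end{definition}

The family is a \emph{POVM} with $N$ outcomes if its members are positive semidefinite and sum to $\bm I$. The data of a POVM determine $\|\bm x\|$, so a POVM is phase retrievable exactly when it distinguishes all pure states. We study the following question.

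\medskip
\textbf{Problem 1:} \textit{For which lists $r_1,\ldots,r_N$ is there a phase retrievable family, or a phase retrievable POVM, with $\operatorname{rank}\bm A_j=r_j$?}
\medskip

Throughout, $\alpha(n)$ is the number of ones in the binary expansion of $n$, and $\alpha=\alpha(M-1)$.

\subsection{Motivation and related work}
Problem 1 joins three lines of work.

The first concerns rank-one measurements. Conca, Edidin, Hering and Vinzant \cite{CEHV} showed that $4M-4$ generic vectors suffice, and that this number is minimal for $M=2^k+1$. Vinzant \cite{Vinzant} found eleven vectors that suffice in $\C^4$, and M.~Kim \cite{Kim} found nineteen in $\C^6$. The work closest to ours is that of Huang and Kim \cite{HK}. They ruled out ten vectors in $\C^4$ by restricting a normal bundle to the hyperplane on which one intensity vanishes.

The second concerns arbitrary Hermitian matrices. Wang and Xu \cite{WX} showed that $4M-4$ generic matrices of any prescribed ranks suffice. For $M>4$ they gave the lower bound $N\ge4M-2\alpha-2$, with refinements for odd $M$ and $\alpha\equiv2,3\pmod4$ that come from Mayer's nonembedding theorem \cite{Mayer}. For even $M>4$ they also state the upper bound $4M-4-\alpha$, based on Milgram's bilinear maps \cite{Milgram}. That bound gives no control of rank or positivity.

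The third concerns POVMs. Heinosaari, Mazzarella and Wolf showed that $4M-3-\alpha$ outcomes suffice for even $M\ge4$, and $4M-2-\alpha$ for odd $M$ \cite[Theorem 3 and Proposition 3]{HMW}. These are the bounds in the corrected version of their paper; to our recollection, the journal version stated bounds smaller by one. For $M=2^k+2$ the corrected results leave the two candidates $4M-6$ and $4M-5$. The case $M=4$, ten or eleven outcomes, is recorded as undecided in \cite{HK}. For the analogous question about positive measurements on $\R^M$, see Frick \cite[Section 5]{Frick}.

\subsection{Our contributions}
Our main result answers Problem 1 completely for $M=4,6,10,18,\ldots$.

\begin{theorem}\label{thm:main}
Let $M=2^k+2$ with $k\ge1$, and let $r_1,\ldots,r_N\in\{1,\ldots,M\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some family of Hermitian matrices of ranks $r_1,\ldots,r_N$ is phase retrievable in $\C^M$.
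\item[(ii)] Some POVM with elements of ranks $r_1,\ldots,r_N$ distinguishes all pure states in $\C^M$.
\item[(iii)] Either $N\ge4M-5$, or $N=4M-6$ and $r_j\ge2$ for all $j$.
\end{enumerate}
\end{theorem}

The theorem of Huang and Kim is the case $M=4$, $N=10$, $r_1=\cdots=r_{10}=1$. We deduce Theorem~\ref{thm:main} from two results that hold in many more dimensions.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge2$. Suppose that the real span of a phase retrievable family of $N$ Hermitian matrices on $\C^M$ contains a matrix of rank one. Then:
\begin{enumerate}
\item[(a)] $N\ge4M-2\alpha-1$;
\item[(b)] $N\ge4M-2\alpha+1$ if $M$ is odd and $4$ divides $\alpha$.
\end{enumerate}
\end{theorem}

In particular these bounds hold for measurement vectors, where part (b) exceeds the bound of \cite{WX} by three. The use of the hyperplane of a rank-one measurement is due to Huang and Kim. For $M=4$, their argument already makes essential use of only one such measurement.

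\begin{theorem}\label{thm:upper}
Let $M\ge2$ and $r_1,\ldots,r_N\in\{1,\ldots,M\}$. A phase retrievable POVM on $\C^M$ with these ranks exists in each of the following cases:
\begin{enumerate}
\item[(a)] $N\ge4M-3-\alpha$;
\item[(b)] $M\ge4$ is even, $N\ge4M-4-\alpha$, and $r_j\ge2$ for all $j$.
\end{enumerate}
\end{theorem}

Part (b) is the main construction of the paper, and it is what separates rank one from all higher ranks. It has the following consequence for tomography.

\begin{corollary}\label{cor:povm}
For $M=2^k+2$, $k\ge1$, the least number of outcomes of a POVM that distinguishes all pure states is $4M-6$. The minimum is attained with all elements of rank two, and no minimal POVM has an element of rank one. In particular the minimum is ten in $\C^4$ and eighteen in $\C^6$.
\end{corollary}

\begin{proof}
This is the equivalence of (ii) and (iii) in Theorem~\ref{thm:main}.
\end{proof}

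If the ranks are not prescribed, a ten-outcome POVM on $\C^4$ can be checked by hand.

\begin{example}
Let $\sigma_0=\bm I_2$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put $\bm P=\sigma_0\otimes(2\sigma_0+\sigma_2)$. Consider the ten positive definite matrices
\[
\bm P,\qquad \bm P+\tfrac12\,\sigma_a\otimes\sigma_b\quad(a\in\{1,2,3\},\ b\in\{0,1,3\}).
\]
A Hermitian matrix orthogonal to all of them is $\bm X=\sigma_0\otimes\bm B+\bm C\otimes\sigma_2$, where $\bm C$ is traceless and $\bm B=\sum b_i\sigma_i$ with $b_2=-2b_0$. If $\bm C$ has eigenvalues $\pm c$, then $\bm X$ is unitarily equivalent to the direct sum of the blocks $\bm B\pm c\sigma_2$. One block has determinant $b_0^2-b_1^2-b_3^2-(2|b_0|+|c|)^2$, which is negative when $\bm X\ne0$.

Suppose that $\bm X=\bm x\bm x^*-\bm y\bm y^*\neq0$. Then $\bm X$ has rank at most two, so the other block vanishes. This gives $b_0=b_1=b_3=0$, and then $b_2=c=0$, a contradiction. So the family is phase retrievable, and Lemma~\ref{lem:povm} turns it into a POVM.
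\end{example}

\subsection{Organization}
Section 2 fixes notation and lists the facts from $K$-theory that we use. Section 3 proves the three theorems. Section 4 describes what remains open.

\section{Preliminaries}

\subsection{Notation and conventions}
We put $n=M-1$. We identify a Hermitian matrix $\bm A$ with the real-valued \emph{form} $\bm x\mapsto\bm x^*\bm A\bm x$. A form is positive semidefinite of rank at most $r$ exactly when it is a sum of $r$ squares $|\ell|^2$ of complex linear functionals. A form is \emph{attached} to $\ell$ if it equals $\re(\bar\ell\,b)$ for some complex linear functional $b$. The forms attached to $\ell$ make up a real vector space.

Let $\cP_m$ and $V_m$ be the spaces of real and of complex polynomials of degree at most $m$. For $x\in V_m$, the polynomial $\bar x$ has the conjugate coefficients. Real functionals on $\cP_m$ are extended complex linearly to $V_m$. We write
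\[
(p\wedge q)(s,t)=p(s)q(t)-q(s)p(t).
\]
Let $\Lambda_m$ be the space of real polynomials $S(s,t)=-S(t,s)$ of degree at most $m$ in each variable. A linear functional on $\Lambda_m$ is \emph{local} at $t_0\in\R$ if it is $S\mapsto b(S(\cdot,t_0))$ for a linear functional $b$ on $\cP_m$.

\subsection{Basic $K$-theory: spinor bundles and Thom classes}
Let $h=c_1(\cO(1))\in H^2(\CP^n;\Z)$. Let $\mu$ be an oriented real bundle of rank $2s$ over $\CP^n$. We use formal roots $x_1,\ldots,x_s$, so that $p(\mu)=\prod(1+x_i^2)$ and $e(\mu)=\prod x_i$. The following facts are standard; see \cite{ABS,LM}, and \cite{Fujii} for the first assertion of (K4). Facts (K3) and (K4) are needed only for Theorem~\ref{thm:lower}(b).

\begin{enumerate}
\item[(K1)] The Chern character identifies $K(\CP^n)$ with $\Z[\tau]/(\tau^{n+1})$, where $\tau=1-e^{-h}$.
\item[(K2)] If $w_2(\mu)\equiv lh\pmod 2$ with $l\in\Z$, there are complex bundles $\Delta^\pm$ with
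\[
\ch\Delta^\pm=\tfrac12e^{lh/2}\Bigl(\prod2\cosh\tfrac{x_i}2\pm\prod2\sinh\tfrac{x_i}2\Bigr).
\]
\item[(K3)] Let $\mu$ be spin, let $s$ be even, and let $T$ be the Thom space of $\mu$, with cohomology Thom class $u$. The Thom class $U\in\widetilde{KO}^{2s}(T)$ is a virtual real or quaternionic bundle. Its underlying complex class $U_\C$ is self-conjugate, and
\[
\ch U_\C=\pm u\prod\frac{\sinh(x_i/2)}{x_i/2}.
\]
If the restriction of $\mu$ to a closed submanifold $Y$ is the normal bundle of an embedding $Y\subset S^q$, then the pullback of $U$ by the collapse map $S^q\to T$ depends only on the spin bordism class of $Y$.
\item[(K4)] For even $n$, the groups $KO^{4i}(\CP^n)$ are torsion-free. For $q\equiv2\pmod8$, realification maps $\widetilde K(S^q)=\Z$ onto $\widetilde{KO}(S^q)=\Z/2$.
\end{enumerate}

\section{Proof of the main result}

\subsection{Overview of the proof}
In the constructions, signals are polynomials and measurements are built from their values, as in the work of Bodmann and Hammen \cite{BH}. Two polynomials with the same modulus on the real line differ by the conjugation of a factor. Lemmas~\ref{lem:tower} and \ref{lem:flip} exclude this ambiguity by repeatedly halving the degree. Each binary one saves a measurement, as it does for Milgram's maps \cite{Milgram}.

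When $M$ is even, we begin instead with the antipodal map $z\mapsto-1/\bar z$. Only factors of even degree can be reflected by this map, and this saves one more measurement (Lemma~\ref{lem:antipodal}). We then deform all measurements into positive ones of rank two. The deformation is the tangent degeneration familiar from the border rank of tensors \cite{Landsberg}.

For the lower bound, one rank-one form yields a vector bundle over $\CP^n$ with zero Euler class. We apply to this bundle the integrality method of Atiyah and Hirzebruch \cite{AH} and Mayer \cite{Mayer}.

\subsection{Auxiliary lemmas}
The first two lemmas are standard; compare \cite{HK,WX}.

\begin{lemma}\label{lem:open}
The phase retrieval property depends only on the real span of a family, and it is preserved by sufficiently small perturbations of the members.
\end{lemma}

\begin{proof}
The property says that no matrix $\bm x\bm x^*-\bm y\bm y^*$ of norm one is orthogonal to the family. These matrices are the Hermitian matrices of norm one with at most one positive and at most one negative eigenvalue. They form a compact set.
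\end{proof}

\begin{lemma}\label{lem:povm}
Suppose that there is a phase retrievable family of $N_0$ positive semidefinite matrices of rank at most $r$. If $N\ge N_0$ and $r\le r_j\le M$ for all $j$, then there is a phase retrievable POVM with ranks $r_1,\ldots,r_N$.
\end{lemma}

\begin{proof}
Append zero matrices to reach $N$ members. Then add small positive semidefinite matrices to obtain $\bm A_j$ of rank $r_j$. By Lemma~\ref{lem:open} the family remains phase retrievable. The sum $\bm S=\sum\bm A_j$ is positive definite, since a vector in its kernel has the same data as $\bm0$. The matrices $\bm S^{-1/2}\bm A_j\bm S^{-1/2}$ form the required POVM.
\end{proof}

\begin{lemma}\label{lem:tangent}
Suppose that each member of a phase retrievable family is either a sum of $r$ squares $|\ell|^2$, or is attached to a functional $\ell$ that occurs in one of these sums. Then there is a phase retrievable family of the same size whose members are positive semidefinite of rank at most $r$.
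\end{lemma}

\begin{proof}
Let $Q=\re(\bar\ell b)$ be a member of the second kind, and let $|\ell|^2$ be a term of the member $P$. Obtain $P_\varepsilon$ from $P$ by replacing this term with $|\ell+\varepsilon b|^2$. Then
\[
\frac{P_\varepsilon-P}{2\varepsilon}=Q+\frac\varepsilon2|b|^2 .
\]
Keep the members of the first kind, and replace each $Q$ by its $P_\varepsilon$. For small $\varepsilon\neq0$ the new family has the same span as a small perturbation of the old one, so Lemma~\ref{lem:open} applies.
\end{proof}

Let $\cX_m\subset\Lambda_m$ be the set of nonzero polynomials
\begin{equation}\label{eq:X}
S=K\cdot(p\wedge q),\qquad K(s,t)=\sum_iw_i(s)w_i(t),
\end{equation}
where $p,q\in\cP_d$ and $w_i\in\cP_{m-d}$ for some $1\le d\le m$. A common factor of $p$ and $q$ can be moved into the $w_i$. So we may take $p,q$ coprime, with $d=\max(\deg p,\deg q)$.

Up to positive scalars, $K$ ranges over positive semidefinite coefficient matrices of trace one, and $(p,q)$ ranges over orthonormal pairs. Hence the elements of norm one in $\cX_m$ form a compact set. Having no common zero in $\cX_m$ is therefore an open condition on a list of linear functionals.

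\begin{lemma}\label{lem:tower}
Put $L(m)=2m-\alpha(m)$. For every $m\ge0$ there are $L(m)$ functionals on $\Lambda_m$, local at distinct real points, that have no common zero in $\cX_m$.
\end{lemma}

\begin{proof}
The set $\cX_0$ is empty. Let $m\ge1$ and $m'=\lfloor m/2\rfloor$. Then $L(m)=m+L(m')$ and $L(m')\le m$. By induction, choose suitable functionals $G_j$ on $\Lambda_{m'}$, local at points $t_j$, for $j\le L(m')$. After translating the variable we may assume that $t_j=z_j^2$ with $z_j>0$. Add further points so that $z_1,\ldots,z_m$ are distinct and positive.

For $S\in\Lambda_m$ write
\[
S(s,t)=S_{00}(s^2,t^2)+sS_{10}(s^2,t^2)+tS_{01}(s^2,t^2)+stS_{11}(s^2,t^2),
\]
and put $\pi S=S_{00}+S_{11}\in\Lambda_{m'}$ and $F_j(S)=S(z_j,-z_j)$. We claim that the functionals
\begin{equation}\label{eq:limit}
F_j\quad(j\le m),\qquad G_j\circ\pi\quad(j\le L(m'))
\end{equation}
have no common zero in $\cX_m$.

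Let $S$ be as in \eqref{eq:X}, with $p,q$ coprime, and suppose that all $F_j(S)$ vanish. The polynomial $S(z,-z)$ is odd, has degree less than $2m$, and has $m$ positive roots. So it is zero. The polynomial $K(z,-z)$ is not zero, because it equals $\sum|w_i(z)|^2$ on the imaginary axis. Therefore $p(z)q(-z)=q(z)p(-z)$. By coprimality, $p$ and $q$ are both even or both odd, and the second case would give them the common root $0$.

Thus $p=P(z^2)$, $q=Q(z^2)$ and $d=2d'$ with $1\le d'\le m'$. Write $w_i=w_{i0}(z^2)+zw_{i1}(z^2)$, where $w_{i0},w_{i1}\in\cP_{m'-d'}$. Then
\[
\pi S=\Bigl(\sum_{i,c}w_{ic}(s)w_{ic}(t)\Bigr)\cdot(P\wedge Q)\in\cX_{m'} .
\]
So some $G_j(\pi S)$ is nonzero, and the claim follows.

It remains to make the functionals local. By skew symmetry, $F_j$ is local both at $z_j$ and at $-z_j$. The polynomials $S_{00}(\cdot,t_j)$ and $S_{11}(\cdot,t_j)$ are linear functions of the pair $S(\cdot,z_j)$, $S(\cdot,-z_j)$. Hence $G_j\circ\pi=G_j^++G_j^-$, with $G_j^\pm$ local at $\pm z_j$. Now take
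\[
F_j+\varepsilon G_j^+,\quad F_j-\varepsilon G_j^-\quad(j\le L(m')),
\qquad F_j\quad(L(m')<j\le m).
\]
These $L(m)$ functionals are local at distinct points. For $\varepsilon\ne0$ they have the same span as the list obtained from \eqref{eq:limit} by adding $\varepsilon G_j^+$ to $F_j$ for $j\le L(m')$. For small $\varepsilon$ that list has no common zero in $\cX_m$.
\end{proof}

Write the functionals of Lemma~\ref{lem:tower} as $S\mapsto b_j(S(\cdot,t_j))$. For a finite tuple $\bm x=(x_c)$ of polynomials in $V_m$, define
\begin{equation}\label{eq:E}
E_j(\bm x)=\sum_c\im\bigl(b_j(x_c)\,\overline{x_c(t_j)}\bigr).
\end{equation}

\begin{lemma}\label{lem:flip}
Let $\bm x,\bm y$ be two such tuples of the same length. If $\bm x(t)\bm x(t)^*=\bm y(t)\bm y(t)^*$ for all real $t$, and $E_j(\bm x)=E_j(\bm y)$ for all $j$, then $\bm y\in\T\bm x$.
\end{lemma}

\begin{proof}
We may assume that $\bm x$, and hence $\bm y$, is nonzero. Their values at each real $t$ are proportional, so $\bm y$ is a rational function times $\bm x$. Thus $\bm x=v\bm w$ and $\bm y=v_1\bm w$, where $v,v_1$ are coprime polynomials and $\bm w$ is a tuple of polynomials. From $v\bar v=v_1\bar v_1$ we see that $v_1$ divides $\bar v$ and has the same degree. Hence $v_1=\omega\bar v$ with $\omega\in\T$.

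If $v$ is constant, we are done. Otherwise write $v=p+iq$ with $p,q$ real. These are linearly independent, since $v$ and $\bar v$ are coprime. For real $s,t$,
\[
S(s,t):=\sum_c\im\bigl(x_c(s)\bar x_c(t)-y_c(s)\bar y_c(t)\bigr)
=2\sum_c\re\bigl(w_c(s)\bar w_c(t)\bigr)\cdot(q\wedge p)(s,t).
\]
Splitting each $w_c$ into real and imaginary parts shows that $S\in\cX_m$. But $b_j(S(\cdot,t_j))=E_j(\bm x)-E_j(\bm y)=0$ for all $j$, contrary to Lemma~\ref{lem:tower}.
\end{proof}

We now come to the antipodal map. Regard $V_d$ as the space of binary forms of degree $d$, so that a drop in degree counts as a root at infinity. For $v\in V_d$ put
\[
v^\dagger(z)=z^d\,\bar v(-1/z)\in V_d .
\]
This operation is antilinear and multiplicative, and $v^{\dagger\dagger}=(-1)^dv$.

Let $n\ge3$ be odd and let $0<z_1<\cdots<z_n$. On $V_n$ define $\ell_j^+(x)=x(z_j)$ and $\ell_j^-(x)=x(-1/z_j)$. For $1\le j\le n-1$ put
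\begin{equation}\label{eq:P}
P_j=\begin{cases}|\ell_j^+|^2+|\ell_{j+1}^+|^2,&j\text{ odd},\\[2pt]
|\ell_j^-|^2+|\ell_{j+1}^-|^2,&j\text{ even}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:antipodal}
If $x,y\in V_n$ satisfy $xx^\dagger=yy^\dagger$ and $P_j(x)=P_j(y)$ for all $j$, then $|x(z)|=|y(z)|$ for all real $z$.
\end{lemma}

\begin{proof}
We may assume that $x,y\ne0$. Write $x=wv$ and $y=wv_1$, where $v,v_1$ are coprime binary forms of degree $d$, and $w$ has degree $a=n-d$. Then $vv^\dagger=v_1v_1^\dagger$, so $v_1=cv^\dagger$ for a constant $c$. Substituting back gives $1=(-1)^d|c|^2$. Hence $|c|=1$, $d$ is even and $a$ is odd. On the real line,
\[
|x|^2-|y|^2=|w|^2H,\qquad H(z)=(v\bar v)(z)-z^{2d}(v\bar v)(-1/z).
\]
Suppose that $H\ne0$. The real polynomial $H$ has degree at most $2d$, and it vanishes at $\pm i$ because $d$ is even. It satisfies $H(-1/z)=-z^{-2d}H(z)$, so its positive and negative roots are paired. Thus $H$ has at most $d-1$ positive roots.

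By the same symmetry, the equations $P_j(x)=P_j(y)$ take the form
\[
\beta_jH(z_j)+\gamma_jH(z_{j+1})=0\qquad(1\le j\le n-1).
\]
The $2(n-1)$ coefficients $\beta_j,\gamma_j$ are positive multiples of the values of $|w|^2$ at distinct real points. So they are nonnegative, and at most $a$ of them vanish.

To count roots, we divide the $n-1$ intervals $[z_j,z_{j+1}]$ into groups.
\begin{itemize}
\item An interval with $H\ne0$ at both ends forms a group by itself. Unless $\beta_j=\gamma_j=0$, the two end values have opposite signs, and there is a root in the interior.
\item For each maximal run of $l$ consecutive points $z_j$ at which $H$ vanishes, the intervals that meet the run form a group. It supplies $l$ roots and has at most $l+1$ intervals. If it has $l+1$, each of its two outer intervals has exactly one end with $H\ne0$, and the coefficient of that end must vanish.
\end{itemize}
Different groups supply different roots and involve different coefficients. The number of roots supplied by a group falls short of its number of intervals by at most one, and only when two of its coefficients vanish. This happens for at most $(a-1)/2$ groups. So $H$ has at least
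\[
n-1-\frac{a-1}2\ \ge\ n-a=d
\]
positive roots, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We identify $\C^M$ with $V_n$.

\medskip
\noindent\emph{Part (a).}
Apply Lemma~\ref{lem:tower} with $m=n$, and extend its points $t_j$ to a list of $2n+1$ distinct real numbers. Take the $2n+1$ forms $|x(t_j)|^2$, together with the $L(n)$ forms \eqref{eq:E} for tuples of length one. The former determine the polynomial $x\bar x$, so the family is phase retrievable by Lemma~\ref{lem:flip}. It has $4n+1-\alpha=4M-3-\alpha$ members, and $E_j$ is attached to evaluation at $t_j$. Lemmas~\ref{lem:tangent} and \ref{lem:povm} with $r=1$ finish the proof.

\medskip
\noindent\emph{Part (b).}
Now $n=2m+1$ with $m\ge1$. Put $L=L(m)=n-\alpha$, and note that $L\le n-2$. For $x_0,x_1\in V_m$ define
\begin{equation}\label{eq:split}
x(z)=z^m\bigl(x_0(t)+zx_1(t)\bigr)\in V_n,\qquad t=z-1/z .
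\end{equation}
For real $z\ne0$, the points $z$ and $-1/z$ are distinct and give the same $t$. Hence $(x(z),x(-1/z))$ is obtained from $(x_0(t),x_1(t))$ by an invertible real matrix. It follows that \eqref{eq:split} is injective, and by dimension it is an isomorphism $V_m^2\to V_n$.

Label the $L$ points from Lemma~\ref{lem:tower} as $t_2<\cdots<t_{L+1}$, and extend them to a list $t_1<\cdots<t_n$. Let $z_j>0$ solve $z_j-1/z_j=t_j$, so that $z_1<\cdots<z_n$. Through \eqref{eq:split}, the forms $E_2,\ldots,E_{L+1}$ of \eqref{eq:E} become forms on $V_n$. We also use the forms $P_j$ of \eqref{eq:P}, and
\[
R_j=\re\bigl(\ell_j^+\overline{\ell_j^-}\bigr),\qquad
I_j=\im\bigl(\ell_j^+\overline{\ell_j^-}\bigr)\qquad(1\le j\le n).
\]

One more form is needed to determine $xx^\dagger$. This polynomial lies in the real vector space $\Pi=\{f\in V_{2n}:f^\dagger=-f\}$, and its value at $z_j$ is $z_j^n(R_j+iI_j)(x)$. If $f\in\Pi$ vanishes at every $z_j$, it also vanishes at every $-1/z_j$. It is then a multiple of
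\[
f_0=\prod_{j=1}^n(z-z_j)(z+1/z_j).
\]
Since $\Pi\cap i\Pi=0$, the space $\Pi\cap\C f_0$ has real dimension at most one. The roots of $f_0$ are simple, so we can choose $c\in\C$ such that $f\mapsto\re(cf'(z_2))$ is injective on $\Pi\cap\C f_0$. Put
\[
D(x)=\re\bigl(c\,(xx^\dagger)'(z_2)\bigr).
\]
Then the forms $R_j$, $I_j$ and $D$ determine $xx^\dagger$.

\begin{proposition}\label{prop:family}
The family
\begin{equation}\label{eq:family}
P_1,\ldots,P_{n-1},\quad R_1,I_1,\ldots,R_n,I_n,\quad D,\quad E_2,\ldots,E_{L+1}
\end{equation}
is phase retrievable and has $4M-4-\alpha$ members.
\end{proposition}

\begin{proof}
The number of members is $(n-1)+2n+1+(n-\alpha)=4n-\alpha$. Suppose that $x$ and $y$ have the same data. Then $xx^\dagger=yy^\dagger$, and Lemma~\ref{lem:antipodal} gives $|x|=|y|$ on $\R$. These two identities say that, for every real $z\ne0$, the vectors $(x(z),x(-1/z))$ and $(y(z),y(-1/z))$ have the same outer product with themselves. By \eqref{eq:split}, so do $(x_0(t),x_1(t))$ and $(y_0(t),y_1(t))$, for every real $t$. Lemma~\ref{lem:flip} now gives $y\in\T x$.
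\end{proof}

It remains to bring \eqref{eq:family} into the shape required by Lemma~\ref{lem:tangent}. For $2\le j\le n-1$, each of $\ell_j^+$ and $\ell_j^-$ occurs in one of $P_{j-1},P_j$. Moreover $\ell_1^+$ occurs in $P_1$, and $\ell_n^-$ occurs in $P_{n-1}$. The forms $R_j$ and $I_j$ are attached both to $\ell_j^+$ and to $\ell_j^-$, so they already have the required shape.

The values $x_0(t_j)$ and $x_1(t_j)$ are linear combinations of $\ell_j^+(x)$ and $\ell_j^-(x)$. Hence $E_j=E_j^++E_j^-$, with $E_j^\pm$ attached to $\ell_j^\pm$. Likewise, the product rule gives $D=D^++D^-$, with $D^\pm$ attached to $\ell_2^\pm$. Make the replacements
\begin{align*}
(R_j,E_j)&\longmapsto(R_j+\varepsilon E_j^+,\ R_j-\varepsilon E_j^-)\qquad(2\le j\le L+1),\\
(I_2,D)&\longmapsto(I_2+\varepsilon D^+,\ I_2-\varepsilon D^-).
\end{align*}
For $\varepsilon\ne0$ the new pairs have the same spans as $(R_j+\varepsilon E_j^+,E_j)$ and $(I_2+\varepsilon D^+,D)$. By Lemma~\ref{lem:open}, the new family is phase retrievable for small $\varepsilon\neq0$. Since $L+1\le n-1$, every member other than the $P_j$ is now attached to a functional that occurs in some $P_j$. Lemmas~\ref{lem:tangent} and \ref{lem:povm} with $r=2$ complete the proof. \qed

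\subsection{Proof of Theorem~\ref{thm:lower}}
We first extract a vector bundle from the measurements.

\begin{proposition}\label{prop:bundle}
Let $1\le s\le n-1$. Suppose that a phase retrievable family of at most $2n+2s$ forms on $\C^{n+1}$ has a rank-one form in its real span. Then there is an oriented real bundle $\mu$ of rank $2s$ over $\CP^n$ such that:
\begin{enumerate}
\item[(i)] $\mu\oplus\cO(1)^{\oplus n}$ is trivial as a real bundle;
\item[(ii)] the restriction of $\mu$ to a hyperplane is the normal bundle of a smooth embedding $\CP^{n-1}\hookrightarrow S^{2n+2s-2}$;
\item[(iii)] $e(\mu)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
After appending zero forms and taking invertible linear combinations, we may assume that $N=2n+2s$ and that the first form is $|\ell|^2$ with $\ell\neq0$. Put $W=\ker\ell\cong\C^n$ and
\[
B(\bm x,\bm y)=\bigl(\re\bm x^*\bm A_j\bm y\bigr)_{j=2}^N\in\R^{N-1}.
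\]
If $\bm y\in W$ and $B(\bm x,\bm y)=0$, then $\bm x+\bm y$ and $\bm x-\bm y$ have the same data, including the first measurement. So $\bm x+\bm y=\omega(\bm x-\bm y)$ for some $\omega\in\T$. This shows that
\begin{equation}\label{eq:kernel}
\bm x\ne\bm0,\quad\bm y\in W,\quad B(\bm x,\bm y)=0
\quad\Longrightarrow\quad\bm y\in i\R\bm x .
\end{equation}
For every unit vector $\bm x\in\C^{n+1}$, the real linear map
\[
W\to\R^N,\qquad\bm y\mapsto\bigl(B(\bm x,\bm y),\im\bm x^*\bm y\bigr)
\]
is therefore injective. Its value is unchanged when $\bm x$ and $\bm y$ are multiplied by the same phase. So these maps embed $\operatorname{Hom}(\cO(-1),W)\cong\cO(1)^{\oplus n}$ in the trivial bundle $\R^N$. Let $\mu$ be the quotient. It is oriented, has rank $2s$, and satisfies (i).

On $\mathbb P(W)$ define $g([\bm x])=B(\bm x,\bm x)/\|B(\bm x,\bm x)\|\in S^{N-2}$. The first form vanishes on $W$, so the phase retrieval property makes $g$ well defined and injective. Suppose that $\bm y\in W$, with $\bm x^*\bm y=0$, represents a tangent vector in the kernel of $dg$. Then $B(\bm x,\bm y-c\bm x)=0$ for a real $c$, and \eqref{eq:kernel} forces $\bm y=\bm0$. Thus $g$ is an embedding, with normal space $\R^{N-1}/B(\bm x,W)$. This is also the fibre of $\mu$, because $\bm y=i\bm x\in W$ is sent to $(0,1)$. This proves (ii).

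The Euler class of this normal bundle is the restriction of a class in $H^{2s}(S^{N-2};\Z)=0$; see \cite[\S11]{MS}. Since $s\le n-1$, the restriction $H^{2s}(\CP^n;\Z)\to H^{2s}(\CP^{n-1};\Z)$ is injective, and (iii) follows.
\end{proof}

For this bundle, (i) and (iii) give the following identities in rational cohomology:
\begin{equation}\label{eq:cosh}
\prod\cosh\tfrac{x_i}2=\bigl(\cosh\tfrac h2\bigr)^{-n},\qquad\prod\sinh\tfrac{x_i}2=0 .
\end{equation}
We also use Legendre's formula, by which the exact power of $2$ dividing $\binom{2j}j$ is $2^{\alpha(j)}$.

\medskip
\noindent\emph{Part (a).}
Suppose that $N\le4M-2\alpha-2$. Proposition~\ref{prop:bundle} applies with $s=n-\alpha+1$, which is at most $n-1$ because $\alpha\ge2$. By (i) we may take $l=n$ in (K2). Since $e^{-h/2}\cosh(h/2)=1-\tau/2$, equation \eqref{eq:cosh} gives
\[
\ch\Delta^+=2^{s-1}(1-\tau/2)^{-n}.
\]
The coefficient of $\tau^n$ is
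\[
2^{s-1-n}\binom{2n-1}n=2^{-\alpha-1}\binom{2n}n .
\]
This is not an integer, contrary to (K1).

\medskip
\noindent\emph{Part (b).}
Let $n$ be even, let $4$ divide $\alpha$, and suppose that $N\le4M-2\alpha$. Apply Proposition~\ref{prop:bundle} with the even number $s=n-\alpha+2$. The bundle $\mu$ is spin, and $q=2n+2s-2\equiv2\pmod8$. Put $\theta=2\sinh(h/2)$. By (K2) with $l=0$, the class $\Delta=\Delta^+$ satisfies
\[
\ch\Delta=2^{s-1}(1+\theta^2/4)^{-n/2}=\sum_{j=0}^{n/2}a_j\theta^{2j}.
\]
The class $\theta^{2j}=(e^h+e^{-h}-2)^j$ lies in $\Z[\tau]$ and has lowest term $\tau^{2j}$. So the $a_j$ are integers. The coefficient $a_0=2^{s-1}$ is even, while
\[
a_{n/2}=\pm2^{s-1-n}\binom{n-1}{n/2}=\pm2^{-\alpha}\binom n{n/2}
\]
is odd. For $j\ge1$, the class $\theta^{2j}$ is a symmetric Laurent polynomial in $e^h$ with even constant term $\pm\binom{2j}j$. Hence $\Delta=\xi+\bar\xi$ for some $\xi\in K(\CP^n)$.

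Consider the integer
\[
J=\bigl\langle\ch\xi\cdot\hat A(\CP^{n-1}),[\CP^{n-1}]\bigr\rangle
=\Res_{h=0}\,\ch\xi\;\theta^{-n}\,dh .
\]
We have $J=J^+-J^-$, where $J^\pm=\Res_{h=0}\ch\xi\,e^{\pm h/2}\theta^{-n-1}dh$. By Riemann--Roch, $J^+$ and $J^-$ are the Euler characteristics on $\CP^n$ of $\xi\otimes\cO(-n/2)$ and $\xi\otimes\cO(-n/2-1)$. So they are integers. Only the even part $\frac12\ch\Delta$ of $\ch\xi$ contributes to their sum, and $d\theta=\cosh(h/2)\,dh$. Therefore
\[
J\equiv J^++J^-=\Res_{\theta=0}\,\ch\Delta\;\theta^{-n-1}\,d\theta=a_{n/2}\equiv1\pmod2 .
\]

We now show that $J$ is even. Take $T$ and $U$ as in (K3). The complex exterior square of a complexified real bundle, or of a quaternionic bundle, has a natural real structure. This defines $\lambda^2U\in\widetilde{KO}(T)$, with complexification $\lambda^2U_\C$. Since $u^2=u\,e(\mu)=0$, we have $\ch U_\C^2=0$. The Adams operation satisfies
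\[
\ch\psi^2U_\C=\ch U_\C\cdot\prod2\cosh\tfrac{x_i}2=2\ch(U_\C\Delta).
\]
The Chern character is injective on $T$, which has only even cells. From $2\lambda^2U_\C=U_\C^2-\psi^2U_\C$ we obtain $\lambda^2U_\C=-U_\C(\xi+\bar\xi)$. By the Thom isomorphism and (K4), the group $\widetilde{KO}(T)\cong KO^{-2s}(\CP^n)$ is torsion-free, so complexification is injective on it. Consequently
\[
\lambda^2U=-(U_\C\,\xi)_\R ,
\]
where the subscript denotes realification.

Let $\kappa:S^q\to T$ be the collapse map given by (ii). The manifold $\CP^{n-1}$ is a $2$-sphere bundle over $\mathbb{HP}^{n/2-1}$. It bounds the associated disc bundle, which is $2$-connected and hence spin. By (K3), $\kappa^*U=0$, and so $\kappa^*\lambda^2U=0$. On the other hand, the formula for $\ch U_\C$ shows that $\kappa^*(U_\C\,\xi)$ is $\pm J$ times a generator of $\widetilde K(S^q)$. By (K4), its realification vanishes only if $J$ is even. This contradiction completes the proof. \qed

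\subsection{Proof of Theorem~\ref{thm:main}}
Here $M$ is even and $\alpha=\alpha(2^k+1)=2$. Theorem~\ref{thm:upper} shows that (iii) implies (ii), and clearly (ii) implies (i).

Assume (i). Appending any rank-one matrix gives a phase retrievable family of $N+1$ members to which Theorem~\ref{thm:lower}(a) applies. Hence $N\ge4M-6$. If some $r_j$ equals one, the same theorem applies to the original family and gives $N\ge4M-5$. This is (iii). \qed

\section{Discussion}
In dimension $M=2^k+2$, the ranks affect the threshold for phase retrieval in only one way. The threshold is $4M-5$ if some measurement has rank one, and $4M-6$ otherwise. Requiring the measurements to form a POVM costs nothing. In particular, the theorem of Huang and Kim remains true when just one of the ten measurements has rank one, and it fails for every other list of ten positive ranks.

We have not solved Problem 1 in all dimensions. The first even dimension in which our bounds do not meet is $M=8$. There the least number of outcomes of a phase retrievable POVM is $24$ or $25$, and the least number of measurement vectors is $25$ or $26$. Our rank-two measurements are obtained by small perturbations, so the proof gives no useful stability estimate. It also does not show that they can be taken to be orthogonal projections.

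\end{document}
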